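# ARM INTERCEPTS IN LINEAR BANDITS WITH REACTIVE CONTEXTS: TIGHT REGRET VIA ANCHORS AND CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear contextual bandits in which each of $K$ arms has an unknown intercept and all arms share a $d$-dimensional parameter. If contexts are independent of the past, the minimax regret over $n$ rounds is $\sqrt{(K+d)n}$ up to logarithms, so the two kinds of parameters have separate costs. We ask whether the costs stay separate when contexts react to earlier rewards. They do not. For sufficiently large $n$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{(Kd^{1/3}+d\sqrt K)\,n}\Big).$$
In particular, for $d\le K^{3/4}$ the features multiply the multi-armed rate $\sqrt{Kn}$ by $d^{1/6}$. The lower bound moves each arm's context so that the error in its estimated intercept conceals the shared parameter. It persists when contexts, given the past, are centered, independent across arms, and have a fixed common covariance. The upper bound rests on a new estimator that centers contexts at moving anchors and cancels the intercept error in a potential function. Both bounds improve polynomially on those implied by earlier work whenever $d=K^a$ with $0<a<1$.

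## 1 INTRODUCTION

In many recommendation problems, an item's value has a persistent part and a part explained by its current features. A standard model (Li et al., 2010; Chatterji et al., 2020) gives arm $i$ in round $t$ the reward
$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t},\qquad i\in[K]. \tag{1}$$
The context $\alpha_{i,t}\in\mathbb R^d$ is observed, the intercept $\mu_i$ and the parameter $\theta^*$ are unknown, and $\eta_{i,t}$ is noise.

Anonymous (2026) studies model selection in this setting. The benchmark there is $\sqrt{(K+d)n}$, the minimax regret for a known dimension. That paper also shows that intercept estimates become biased when the choice of arm depends on the contexts, and it removes the bias by uniform exploration. Both the benchmark and the remedy assume that contexts are independent of the past. We study dependence in the opposite direction:

*If contexts depend on earlier rewards, is learning the intercepts and the parameter together harder than learning each alone?*

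**Motivating Example:** In the food delivery example of Anonymous (2026), arms are restaurants and contexts are menus. Restaurants read their reviews. One that was lucky with its reviewers may improve its menu to meet expectations, while an unlucky one may cut back. Ratings then stay level although the menus changed in ways that matter, and the platform concludes that menus are irrelevant. Sending customers to random restaurants does not prevent this error.

We call such contexts *reactive*. The table shows regret divided by $\sqrt n$, without logarithms. Its outer columns combine the multi-armed lower bound with the results of Jin (2026) for unstructured linear bandits.

| Range | Earlier lower bound | Minimax rate | Earlier upper bound |
|---|---|---|---|
| $d\le K^{3/4}$ | $K^{1/2}+d^{3/4}$ | $K^{1/2}d^{1/6}$ | $K^{3/4}$ |
| $K^{3/4}\le d\le K$ | $d^{3/4}$ | $K^{1/4}d^{1/2}$ | $K^{3/4}$ |
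| $d\ge K$ | $K^{1/4}d^{1/2}$ | $K^{1/4}d^{1/2}$ | $K^{1/4}d^{1/2}$ |

For example, take $d=\sqrt K$. A learner that knows $\theta^*$ has regret $\widetilde{\mathcal O}(\sqrt{Kn})$ by UCB, and a learner that knows the intercepts has the same guarantee by OFUL. A learner that knows neither incurs regret of order $K^{7/12}\sqrt n$.

**Contributions.**

- We show that reactive contexts can erase all information about the sign of a scalar parameter, even under exploration that ignores the contexts (Proposition 1).
- We give an algorithm, `ABC`, with regret $\widetilde{\mathcal O}(\sqrt{(Kd^{1/3}+d\sqrt K)n})$ against every reactive process (Theorem 2).
- We prove a lower bound that matches up to logarithms (Theorem 3). It holds even under the conditional form of the usual moment assumptions (Corollary 4).

## 2 RELATED WORK

**Linear bandits with adaptive contexts.** SupLinUCB (Auer, 2002; Chu et al., 2011) has regret $\widetilde{\mathcal O}(\sqrt{Dn})$ in dimension $D$, but needs contexts that do not depend on past noise. Without this condition, OFUL (Abbasi-Yadkori et al., 2011) gives $\widetilde{\mathcal O}(D\sqrt n)$ and SquareCB (Foster & Rakhlin, 2020) gives $\widetilde{\mathcal O}(\sqrt{KDn})$.

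The closest work is Jin (2026), who obtains the nearly minimax rate $K^{1/4}\sqrt{Dn}$ for $K\le D$. This already determines our rate when $d\ge K$, and we claim no novelty there. From Jin's lower bound we take the plan of hiding, in each phase, one arm whose context is correlated with the unknown part of the parameter. Our new ingredient is to use the intercepts to erase what the other arms would reveal.

**Bias from intercepts.** Fixed effects bias least squares when regressors depend on past outcomes (Nickell, 1981). Lattimore (2023) and Lin et al. (2023) show that adaptive covariates can make the error in a single coordinate grow with the ambient dimension. Proposition 1 is a short instance of this phenomenon. Our centered contexts are exponentially filtered differences, as in the IVX instruments of Phillips & Magdalinos (2009).

**Online learning tools.** Our parameter update is an online Newton step (Hazan et al., 2007), and canceling a cross term in a potential is familiar from adaptive control (Parks, 1966). Turning a mistake bound into a finite class of experts is due to Ben-David et al. (2009). We aggregate the experts with Exp4-IX (Neu, 2015). The lower bound uses the splitting lemma of Aumann & Maschler (1995).

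## 3 PROBLEM SETUP AND GOALS

Let $K\ge2$, $|\mu_i|\le1$ and $\|\theta^*\|\le1$. The learner knows $K$, $d$ and the horizon $n$. In round $t$ it sees all contexts, draws an arm $A_t$, and observes $g_{A_t,t}$. The noises of round $t$ are centered and $1$-sub-Gaussian. They are independent of the past, the current contexts and $A_t$.

**Assumption 1** (Reactive contexts)**.** The contexts of round $t$ satisfy $\|\alpha_{i,t}\|\le1$. They may depend on $(\mu,\theta^*)$, on earlier contexts, actions and rewards, and on independent randomness.

Write $y_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle\in[-2,2]$. The regret is
$$R_n=\sum_{t=1}^n\big(\max_i y_{i,t}-y_{A_t,t}\big).$$
Our goal is to show that its minimax value is, up to logarithms,
$$\mathcal R=\sqrt{(Kd^{1/3}+d\sqrt K)\,n}.$$
Throughout, $c$ and $C$ denote positive universal constants.

## 4 WHY A NEW SOLUTION IS NEEDED

The natural approach is to explore without looking at the contexts and fit $(\mu,\theta^*)$ jointly. For $d=1$, the nominal standard error of the fitted slope is $\mathcal S^{-1/2}$, where $\mathcal S$ is the within-arm sum of squares of the selected contexts. Under Assumption 1, no estimator achieves this accuracy. The proof is in Appendix A.

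**Proposition 1.** *Let $d=1$, let the noise be standard Gaussian, and pull the arms in rotation for $2KN$ rounds. There are a prior on the intercepts and a reactive process under which the data have the same distribution for $\theta^*=N^{-1/2}$ and $\theta^*=-N^{-1/2}$. Yet $|\theta^*|^2\mathcal S\ge K/8$ with probability at least $1-e^{-K/200}$.*

A confidence ellipsoid built on the ordinary design therefore needs squared radius of order $K$, even in dimension one. We use a different design, which centers each context at an average over roughly the most recent $1/M$ fraction of that arm's pulls. This reduces the intercepts' contribution from $K$ to $K/M$, at the cost of $\widetilde{\mathcal O}(\sqrt{KMn})$ regret from the shorter averages.

## 5 ALGORITHMS

`ABC` (Anchors, Baselines and Corrections) aggregates a family of optimistic predictors. Given $\delta\in(0,1)$, set
$$\Lambda=\log\frac{8Kn}{\delta},\qquad M=\Big\lceil d^{1/3}+\frac d{\sqrt K}\Big\rceil,\qquad \beta=\sqrt{\frac{KM\Lambda}{d}},\qquad m=\lceil220M\Lambda\rceil .$$

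### 5.1 PREDICTION VIA MOVING ANCHORS

Let $T_i$ count the pulls of arm $i$. The arm is *warm* if $T_i\ge2M$ and *cold* otherwise. A warm arm has an *anchor* $a_i$, a reward average $\bar g_i$ and a window $\ell_i$. Put $z_{i,t}=\alpha_{i,t}-a_i$. A pull of arm $i$ with reward $g$ triggers the following updates, in order.

- If the arm was warm, set $a_i\leftarrow a_i+z_{i,t}/\ell_i$ and $\bar g_i\leftarrow\bar g_i+(g-\bar g_i)/\ell_i$.
- If the new count is $T_i=2^jM$ with $j\ge1$, *reset* the arm. Set $\ell_i\leftarrow2^j$, and let $a_i$ and $\bar g_i$ be the plain averages of its $T_i$ selected contexts and rewards.

Let $V_t=4I+\sum z_{A_s,s}z_{A_s,s}^\top$, summing over pulls of warm arms before round $t$. The width of a cold arm is $w_{i,t}=2$, and the width of a warm arm is
$$w_{i,t}=\min\Big\{2,\ \sqrt{2\Lambda/\ell_i}+\beta\|z_{i,t}\|_{V_t^{-1}}\Big\}.$$
All predictors share these quantities.

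A *script* is a list of at most $m$ triples $(t,i,s)\in[n]\times[K]\times\{\pm1\}$. Each script defines a predictor with its own estimate $\theta$ and *baselines* $u_i$. Below, $\mathrm{Proj}_V$ projects onto the Euclidean unit ball in the $V$-norm, and $\mathrm{clip}$ projects onto $[-2,2]$.

**Algorithm 1: Predictor for a given script**

Start with $\theta=0$. In each round $t$:

1. For each triple $(t,i,s)$ of the script with $i$ warm and $z_{i,t}\ne0$, in order, apply the *correction*
$$\theta\leftarrow\mathrm{Proj}_{V_t}\big(\theta+s\beta V_t^{-1}z_{i,t}/\|z_{i,t}\|_{V_t^{-1}}\big).$$
2. Set $\hat y_i=\bar g_i+\langle\theta,z_{i,t}\rangle$ if $w_{i,t}<2$, and $\hat y_i=0$ otherwise. Recommend the first maximizer of $\hat y_i+w_{i,t}$.
3. Observe the arm $i=A_t$ that was actually pulled and its reward $g$. If it was warm, put $z=z_{i,t}$ and $r=g-u_i-\langle\theta,z\rangle$. Using the window from before any reset, update simultaneously
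$$u_i\leftarrow\mathrm{clip}\big(u_i+\langle\theta,z\rangle/\ell_i\big),\qquad \theta\leftarrow\mathrm{Proj}_{V_{t+1}}\big(\theta+rV_{t+1}^{-1}z\big).$$
4. If the pull resets the arm, set $u_i\leftarrow\mathrm{clip}(\bar g_i)$ using the new average.

Both $\bar g_i$ and $u_i$ estimate the mean reward at the anchor. Predictions use $\bar g_i$, while training uses $u_i$. Between resets, $u_i$ moves only by the *predicted* effect of moving the anchor. This is what makes its error cancel in Lemma 2.

### 5.2 ABC: AGGREGATION OVER SCRIPTS

With high probability, some script keeps every prediction within its width. `ABC` competes with that script, using the widths as reward bonuses.

**Algorithm 2: `ABC`**

Let $N$ be the number of scripts, and give each weight one. Set $H=\log(4(N+K)/\delta)$, $\gamma=\sqrt{H/(Kn)}$ and $G=6+\sqrt{2\Lambda}$. In each round $t$:

1. Let $p_{i,t}$ be the fraction of weight recommending arm $i$, and draw $A_t\sim p_t$.
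2. Let $c_{i,t}$ be the projection of $\frac12-\frac{g_{i,t}+2w_{i,t}}{2G}$ onto $[0,1]$. Compute $\hat c_{i,t}=c_{i,t}\mathbb 1\{A_t=i\}/(p_{i,t}+\gamma)$.
3. Multiply the weight of each script that recommended $i$ by $e^{-\gamma\hat c_{i,t}}$. Update the shared quantities and all predictors.

**Theorem 2** (Regret of `ABC`)**.** *Under Assumption 1, with probability at least $1-\delta$,*
$$R_n\le C\Lambda^{3/2}\sqrt{(Kd^{1/3}+d\sqrt K)\,n}.$$

The proof is in Appendix B.

**Remark 1** (Origin of the exponents)**.** Ignoring logarithms, the widths cost $\sqrt{KMn}+\beta\sqrt{dn}$. The good script has $(d+K/M)/\beta^2$ entries, so competing with it costs $\sqrt{Kn(d+K/M)}/\beta$. These terms balance at $\beta^2=KM/d$ and $M=d^{1/3}+d/\sqrt K$.

## 6 LOWER BOUNDS

The next two results are proved in Appendices C and D.

**Theorem 3** (Lower bound)**.** *Let $K\ge2$, $d\ge\log^3(2K)$ and $n\ge10^4(Kd^{4/3}+d^2)$. For every policy there are an instance with standard Gaussian noise and a reactive process such that*
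$$\mathbb E[R_n]\ge c\sqrt{(Kd^{1/3}+d\sqrt K)\,n}.$$

If $d<\log^3(2K)$, then $\mathcal R\le C\sqrt{Kn\log(2K)}$, and the multi-armed lower bound is already tight up to logarithms. The rate is therefore determined for all $K$ and $d$.

**Corollary 4** (Conditional moments do not help)**.** *Let $K\ge2$ and $d\ge\log^3(2K)$, and let $n$ exceed a fixed polynomial in $K$ and $d$. In dimension $d+1$, the bound $\mathbb E[R_n]\ge c\mathcal R$ holds even for processes whose contexts, given the past, are independent across arms and centered, with a fixed common covariance $\Sigma_c\succ0$.*

Thus the additive rate of Anonymous (2026) fails once independence from the past is removed, even if the other context assumptions are kept in conditional form.

**Remark 2** (Interpretation)**.** The proof embeds $P$ successive $K$-armed problems with gap $\Delta\asymp\sqrt{KP/n}$, which forces regret $\sqrt{KPn}$. In the first construction, the good arms need $\|\theta\|^2=P\Delta^2$. A fresh unit context direction then changes an arm's value with variance $P\Delta^2/d$. The intercept has posterior variance of order $K/n\asymp\Delta^2/P$, so it can conceal $P$ such changes as long as $P^3\lesssim d$. The second construction conceals only the direction of the current good arm and reaches $P\asymp d/\sqrt K$.

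## 7 LIMITATIONS

`ABC` maintains exponentially many predictors, and we give neither an efficient implementation nor experiments. The two bounds differ by logarithms, and the lower bound needs a polynomially large horizon. Its context process sees past rewards and depends on the instance. In Corollary 4, the smallest eigenvalue of $\Sigma_c$ is inverse polynomial in $K$ and $d$. Finally, the dimension is known: we determine the benchmark for model selection with reactive contexts, but not the cost of adapting to it.

## 8 CONCLUSION

With reactive contexts, uncertainty about the intercepts can conceal the shared parameter from every learner. The minimax regret of model (1) rises from $\sqrt{(K+d)n}$ to $\sqrt{(Kd^{1/3}+d\sqrt K)n}$, up to logarithms. Moving anchors, combined with a short list of corrections, attain this rate.

## A PROOF OF PROPOSITION 1

Draw the intercepts independently and uniformly from $\{\pm N^{-1/2}\}$. Show zero contexts for the first $KN$ rounds. Let $\pi_i$ be the resulting posterior of $\mu_i$, and let $\underline\pi_i$ be the smaller of its two probabilities.

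For the remaining rounds, give arm $i$ a fixed context $q_i$. Independently across arms, set $q_i=-\mu_i/\theta^*$ with probability $\underline\pi_i/\pi_i(\mu_i)$, and set $q_i=0$ otherwise.

Condition on the first half of the data. Each of the values $q_i=\pm1$ has probability $\underline\pi_i$, and in both cases the arm's mean reward is zero. Otherwise $q_i=0$ and $\mu_i$ equals its more likely value. This description does not involve the sign of $\theta^*$, which proves the first claim.

The quantity $\mathbb E\underline\pi_i$ is the Bayes error between $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, so $\Pr(q_i\ne0)=2\Phi(-1)>0.3$. By Hoeffding's inequality, at least $K/4$ arms have $q_i\neq0$ with probability at least $1-e^{-K/200}$. Each such arm contributes $N/2$ to $\mathcal S$. □

## B PROOF OF THEOREM 2

Write $v_i=\mu_i+\langle\theta^*,a_i\rangle$ for the mean reward at the anchor. Anchors are convex combinations of contexts, so $|v_i|\le2$ and $\|z_{i,t}\|\le2$.

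**Lemma 1** (Anchors)**.** *With probability at least $1-\delta/2$, the following hold throughout. All noises satisfy $|\eta_{i,t}|\le\sqrt{2\Lambda}$. Every warm arm satisfies $|\bar g_i-v_i|\le\sqrt{2\Lambda/\ell_i}$. Immediately after a reset, $\ell_i(\bar g_i-v_i)^2\le2\Lambda/M$.*

*Proof.* The averages $a_i$ and $\bar g_i$ use the same weights. After $T$ pulls, $\bar g_i-v_i$ is therefore a weighted average of the arm's first $T$ noises, with weights determined by $T$.

Each weight is at most $1/\ell_i$, so their squares sum to at most $1/\ell_i$. After a reset, the squares sum to $1/T=1/(M\ell_i)$. Apply Lemma 8(a) with both signs to the at most $Kn$ pairs $(i,T)$ and to the $Kn$ individual noises. The total failure probability is at most $4Kne^{-\Lambda}=\delta/2$. □

For a given predictor, define
$$\Psi=\|\theta^*-\theta\|_V^2+\sum_{i\text{ warm}}\ell_i(v_i-u_i)^2,$$
where $V$ is the current design matrix.

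**Lemma 2** (Cancellation)**.** *Consider a pull of a warm arm in round $t$, with noise $\eta$, and put $x=\langle\theta^*-\theta,z\rangle$. Before any reset, the updates change $\Psi$ by at most*
$$-\tfrac12x^2-2x\eta+r^2\|z\|^2_{V_t^{-1}}.$$

*Proof.* Let $f=v_i-u_i$, so that $r=f+x+\eta$. Projection does not increase the distance to $\theta^*$, and $V_{t+1}=V_t+zz^\top$. The first term of $\Psi$ therefore changes by at most
$$x^2-2xr+r^2\|z\|^2_{V_{t+1}^{-1}}\le-x^2-2xf-2x\eta+r^2\|z\|^2_{V_t^{-1}}.$$
Moving the anchor increases $v_i$ by $\langle\theta^*,z\rangle/\ell_i$. Thus $f$ becomes $f+x/\ell_i$ before clipping, and clipping can only reduce its magnitude. The second term of $\Psi$ changes by at most $2xf+x^2/\ell_i$. The terms in $xf$ cancel, and $\ell_i\ge2$. □

For the analysis, define the *guided predictor*. It follows Algorithm 1, except that it uses $\theta^*$ to choose its corrections. As long as some warm arm satisfies
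$$|\langle\theta^*-\theta,z_{i,t}\rangle|>\beta\|z_{i,t}\|_{V_t^{-1}}, \tag{2}$$
it corrects on the first such arm, with $s$ equal to the sign of the inner product.

**Lemma 3** (Few corrections)**.** *On the event of Lemma 1, and outside a further event of probability $e^{-\Lambda}$, the guided predictor makes at most $m$ corrections.*

*Proof.* By (2), a correction changes $\Psi$ by at most
$$-2\beta\,\frac{|\langle\theta^*-\theta,z_{i,t}\rangle|}{\|z_{i,t}\|_{V_t^{-1}}}+\beta^2\le-\beta^2 .$$
In particular, each round has finitely many corrections. Initially $\Psi\le4$, and its other changes are bounded as follows.

- The variable $x$ of Lemma 2 is determined before the current noise. By Lemma 8(b), $\sum(-x^2/2-2x\eta)\le4\Lambda$ except with probability $e^{-\Lambda}$.
- Since $|f|,|x|\le4$ and $\Lambda\ge\log16$, we have $r^2\le(8+\sqrt{2\Lambda})^2\le51\Lambda$. By Lemma 9, the terms $r^2\|z\|^2_{V_t^{-1}}$ sum to at most $102d\Lambda^2$.
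- There are at most $K\log_2n$ resets. Each adds at most $2\Lambda/M$ by Lemma 1, for a total of at most $3K\Lambda^2/M$.

Since $\Psi\ge0$, the number of corrections is at most
$$\frac{110(d+K/M)\Lambda^2}{\beta^2}=110\Lambda\Big(\frac{d^2}{KM}+\frac d{M^2}\Big)\le220M\Lambda,$$
where we used $d^2/K\le M^2$ and $d\le M^3$. □

**Lemma 4** (Widths)**.** *On every trajectory, $\sum_tw_{A_t,t}\le C\Lambda\sqrt{KMn}$.*

*Proof.* Cold pulls contribute at most $2\min\{n,2KM\}\le3\sqrt{KMn}$. A warm arm has $\ell_i>T_i/(2M)$, so the terms $\sqrt{2\Lambda/\ell_i}$ sum to at most $4\sqrt{KMn\Lambda}$. By Cauchy–Schwarz and Lemma 9, the remaining terms sum to at most $\beta\sqrt{2nd\Lambda}=\Lambda\sqrt{2KMn}$. □

*Proof of Theorem 2.* Let $E_t$ be the guided predictor's recommendation. After its corrections, no arm satisfies (2). By Lemma 1, its predictions therefore satisfy $|\hat y_i-y_{i,t}|\le w_{i,t}$ for every arm. Hence
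$$y_{E_t,t}+2w_{E_t,t}\ge\max_i(\hat y_i+w_{i,t})\ge\max_iy_{i,t}. \tag{3}$$

By Lemma 3, its corrections form a script. On the realized history, that script recommends $E_t$ in every round. Lemma 10 holds for all scripts simultaneously, so it applies to this one. On the event of Lemma 1, the projection defining $c_{i,t}$ is inactive. Thus
$$\sum_t(g_{E_t,t}+2w_{E_t,t})-\sum_t(g_{A_t,t}+2w_{A_t,t})\le10G\sqrt{KnH}. \tag{4}$$

Both $E_t$ and $A_t$ are determined before the noise of round $t$. Lemma 8(a) gives $\sum_t(\eta_{A_t,t}-\eta_{E_t,t})\le2\sqrt{2n\Lambda}$ except with probability $2e^{-\Lambda}$. Combining this with (3) and (4),
$$R_n\le10G\sqrt{KnH}+2\sum_tw_{A_t,t}+2\sqrt{2n\Lambda}.$$
Since $N\le(2Kn+1)^m$, we have $H\le(m+1)\Lambda\le CM\Lambda^2$. Lemma 4 now gives $R_n\le C\Lambda^{3/2}\sqrt{KMn}$, and $KMn\le2\mathcal R^2$. The failure probability is at most $\delta/2+3e^{-\Lambda}+\delta/4\le\delta$. □

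## C PROOF OF THEOREM 3

Theorem 5 of Anonymous (2026) gives $\mathbb E[R_n]\ge c\sqrt{(K+d)n}$ whenever $K,d\ge2$ and $n\ge\max\{K,d^2\}$. Its instances have standard Gaussian noise and centered i.i.d. contexts with nonsingular covariance. This proves Theorem 3 and Corollary 4 for $K$ below any fixed constant. We may therefore assume that $K$, and hence $d$, exceeds a large universal constant.

We draw $\vartheta=(\mu,\theta)$ from a prior and enforce the norm constraints at the end. There are $P$ phases of $L=\lfloor n/P\rfloor$ rounds, and contexts are constant within each phase. Leftover rounds have zero contexts. Put
$$\Delta^2=\frac{KP}{32n},\qquad k=\lceil K/2\rceil.$$

Let $\mathcal F_p$ be generated by the policy's random seed and by all contexts, actions, rewards and auxiliary variables before phase $p$. Let $S$ be the set of the $k$ least pulled arms at that time. Each arm in $S$ has $T_i\le2n/K$.

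The auxiliary variables of a phase are an index $J\in S$ and a collection $Q$ that determines the contexts. We specify a joint law for $(\vartheta,J,Q)$ given $\mathcal F_p$, and check that its $\vartheta$-marginal is the current posterior. The process then draws $(J,Q)$ from its conditional law given the true $\vartheta$. This realizes the specified joint law and obeys the dependence allowed by Assumption 1. If $Q$ violates a stated norm bound, the process *aborts* and shows zero contexts from then on.

Call phase $p$ *hard* if the following three conditions hold.

1. Unless the process has aborted, the vector of mean rewards is $\xi+h_Je_J$, where the numbers $h_j$, $j\in S$, are functions of $(\mathcal F_p,Q)$.
2. Given $(\mathcal F_p,Q,\xi)$, the index $J$ is uniform on $S$.
3. With probability at least $0.9$, there is no abort through phase $p$, $\|\xi\|_\infty\le\Delta/8$, and every $h_j$ lies in $[\Delta/2,2\Delta]$.

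**Lemma 5.** *In each round of a hard phase, the instantaneous regret is at least $\Delta/4$ with probability at least $0.6$.*

*Proof.* We use the argument of Auer et al. (2002). Condition on $(\mathcal F_p,Q,\xi)$ in the event of condition 3. Let $\mathbb P_j$ be the law of the phase when $J=j$, and let $\mathbb P_0$ be its law with mean rewards $\xi$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\Delta^2L$. By Pinsker's and Jensen's inequalities,
$$\frac1k\sum_{j\in S}\mathbb P_j(A_t=j)\le\frac1k+\sqrt{\frac{\Delta^2L}k}\le\frac1k+\frac14\le\frac13 .$$
Every arm other than $J$ has regret at least $\Delta/4$. □

**Lemma 6** (Concealing the whole parameter)**.** *Let $P=\lfloor d^{1/3}/32\rfloor$ and $\tau=2P^2\Delta^2/d$. Draw $\mu\sim\mathcal N(0,\tau I)$ and, independently, draw $\theta$ uniformly from the sphere of radius $\Delta\sqrt P$. There is a process with contexts of norm at most $2P$ for which every phase is hard.*

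*Proof.* **Invariant.** We maintain $\mathcal F_p$-measurable points $a_i$ and orthonormal vectors $v_1,\dots,v_{p-1}$. Let $U_p$ be the orthogonal complement of these vectors. Given $\mathcal F_p$, we require:

- $\theta=\Delta\sum_{r<p}v_r+\zeta$, where $\zeta$ is uniform on the sphere of radius $\Delta\sqrt{P-p+1}$ in $U_p$;
- the values $f_i=\mu_i+\langle\theta,a_i\rangle$ have laws $\mathcal N(m_i,s_i)$ and are independent of each other and of $\zeta$.

This holds for $p=1$ with $a_i=0$.

**Joint law.** Put $\omega_p=\Delta^2(P-p+1)/d$. Draw independently
$$J\sim\mathrm{Unif}(S),\qquad q_i\sim\mathcal N(0,\Pi_{U_p}/d)\ \ (i\in S),\qquad W\sim\mathcal N(0,\omega_p),$$
$$\xi_i\sim\mathcal N\big(m_i,\ s_i-\omega_p\mathbb 1\{i\in S\}\big)\ \ (i\in[K]).$$
Here $\Pi_U$ is the orthogonal projection onto $U$. Set $q_i=0$ outside $S$, and let $Q=(q_1,\dots,q_K,W)$ and $v_p=q_J/\|q_J\|$. Given these variables, draw $\zeta'$ uniformly from the sphere of radius $\Delta\sqrt{P-p}$ in $U_{p+1}$. Define $\vartheta$ through
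$$\zeta=\Delta v_p+\zeta',\qquad f_J=\xi_J+W,\qquad f_i=\xi_i-\langle\zeta,q_i\rangle\quad(i\ne J).$$

By rotation invariance, $\zeta$ has the required law. Given $(J,q_J,\zeta')$, the variables $W$ and $\langle\zeta,q_i\rangle$ for $i\in S\setminus\{J\}$ are independent $\mathcal N(0,\omega_p)$. Thus $f$ has the required law and is independent of $\zeta$. The $\vartheta$-marginal is therefore the posterior.

**Contexts.** Abort if some $\|q_i\|>2$. Otherwise show the contexts $a_i+q_i$. Since $q_i\in U_p$, arm $i$ has mean reward $f_i+\langle\zeta,q_i\rangle$. This equals $\xi_i$ for $i\ne J$, and it equals $\xi_J+h_J$ for $i=J$, where $h_j=W+\Delta\|q_j\|$. Conditions 1 and 2 follow.

Given $(\mathcal F_p,J,Q)$, the rewards depend on $(\xi,\zeta')$ only through $\xi$. After the phase, the $\xi_i$ are therefore still independent Gaussians, and $\zeta'$ is still uniform and independent of them. Replace $a_i$ by $a_i+q_i$ for $i\neq J$, and keep $a_J$. The new values are $\xi_i$ for $i\ne J$ and $\xi_J+W$ for $J$. This restores the invariant. All contexts have norm at most $2P$.

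**The variances are nonnegative.** Each $s_i$ starts at $\tau$ and never increases. A pull lowers it by $s_i^2/(1+s_i)\le\tau^2$. Since $\tau=KP^3/(16nd)\le K/(4n)$, the pulls of an arm in $S$ have removed at most $\tau/2$. All the subtractions of $\omega_p$, including the current one, remove at most $P^2\Delta^2/d=\tau/2$.

**Condition 3.** Given $\mathcal F_p$, the moment generating functions of $\xi_i$ and of the new value of arm $i$ are both at most that of $f_i$. By induction,
$$\mathbb E\big[e^{\lambda\xi_i};\ \text{no abort before phase }p\big]\le e^{\lambda^2\tau/2}\qquad(\lambda\in\mathbb R).$$
The probability of reaching phase $p$ with $\|\xi\|_\infty>\Delta/8$ is thus at most
$$2Ke^{-d/(256P^2)}\le2Ke^{-4d^{1/3}}\le(2K)^{-3}.$$
By chi-square concentration, all vectors $q_i$ drawn in all phases have norm in $[0.9,1.1]$ except with probability $2KPe^{-cd}$. Finally, $\Pr(|W|>\Delta/4)\le16P/d$. These probabilities sum to less than $0.1$. □

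**Lemma 7** (Concealing one direction at a time)**.** *Suppose $d\ge K^{3/4}$. Let $P=\lfloor d/(5\sqrt K)\rfloor$ and $\tau=d/n$, and draw $\vartheta\sim\mathcal N(0,\tau I_{K+d})$. There is a process with contexts of norm at most $2$ for which every phase is hard.*

*Proof.* **Invariant.** Write $x_t=(e_{A_t},\alpha_{A_t,t})$, and let $\Omega=\tau^{-1}I+\sum x_tx_t^\top$, summing over earlier phases. We maintain a Gaussian posterior $\mathcal N(\bar\vartheta,\Sigma)$ with
$$\Sigma^{-1}\preceq\big(1-\tfrac1{2P}\big)^{-(p-1)}\Omega\preceq2\Omega. \tag{5}$$

Let $d'=\lceil d/2\rceil$. Let $U$ be spanned by eigenvectors for the $d'$ smallest eigenvalues of $\sum\alpha_{A_t,t}\alpha_{A_t,t}^\top$. This matrix has trace at most $4n$, so those eigenvalues are at most $8n/d$.

Put $E=\mathbb R^S\times U$ if $d<K$, and $E=\{0\}\times U$ otherwise. Every unit vector $(a,b)\in E$ satisfies
$$(a,b)^\top\Omega(a,b)\le\frac nd+2\sum_iT_ia_i^2+2\sum_t\langle b,\alpha_{A_t,t}\rangle^2\le\frac{17n}d .$$
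Since $\|\Omega^{1/2}\Pi_E\Omega^{1/2}\|=\|\Pi_E\Omega\Pi_E\|$, it follows from (5) that $\Pi_E\preceq(34n/d)\Sigma$.

**Joint law.** Draw independently $J\sim\mathrm{Unif}(S)$, $W\sim\mathcal N(0,1/d')$, $\rho\sim\sqrt{\chi^2_{d'}/d'}$, and vectors $(q_i)_{i\in S}$ as follows.

- If $d<K$, they are independent $\mathcal N(0,\Pi_U/d')$, and we put $\bar\rho=\min\{\rho,2\}$.
- If $d\ge K$, they form a uniformly random orthonormal family in $U$, and we put $\bar\rho=0$.

Set $q_i=0$ outside $S$. Let $Q=(q_1,\dots,q_K,W,\rho)$, $v=q_J/\|q_J\|$, and
$$D=\frac{\Delta^2}{d'}\,\mathrm{diag}\big(\bar\rho^2\Pi_{\mathbb R^S},\ \Pi_U\big).$$
Then
$$D\preceq\frac{8\Delta^2}d\Pi_E\preceq\frac{17KP}{2d^2}\Sigma\preceq\frac1{2P}\Sigma. \tag{6}$$
Given $(J,Q)$, draw $(\mu',\theta')\sim\mathcal N(\bar\vartheta,\Sigma-D)$, and define
$$\theta=\theta'+\Delta\rho v,\qquad\mu_J=\mu'_J+\Delta\bar\rho W,\qquad\mu_i=\mu_i'-\Delta\bar\rho\langle v,q_i\rangle\quad(i\ne J).$$

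Given $(J,q_J,\rho)$, the shift $\mu-\mu'$ is centered Gaussian, independent of $(\mu',\theta')$, with covariance equal to the first block of $D$. Hence $(\mu,\theta')$ has conditional law
$$\mathcal N\big(\bar\vartheta,\ \Sigma-\mathrm{diag}(0,\Delta^2\Pi_U/d')\big),$$
which does not depend on $(J,q_J,\rho)$. Since $\rho v\sim\mathcal N(0,\Pi_U/d')$, the marginal of $\vartheta$ is $\mathcal N(\bar\vartheta,\Sigma)$, as required.

**Contexts.** Abort if $\rho>2$ or some $\|q_i\|>2$. Otherwise show the contexts $q_i$, and put $\xi_i=\mu_i'+\langle\theta',q_i\rangle$. An arm $i\ne J$ has mean reward
$$\xi_i+\Delta(\rho-\bar\rho)\langle v,q_i\rangle=\xi_i,$$
because $\rho=\bar\rho$ when $d<K$ and $q_i\perp v$ when $d\ge K$. Arm $J$ has mean reward $\xi_J+h_J$, where $h_j=\Delta(\rho\|q_j\|+\bar\rho W)$. The law of $(Q,\mu',\theta')$ does not involve $J$, so conditions 1 and 2 hold.

After the phase, the posterior is Gaussian with precision $(\Sigma-D)^{-1}$ plus the new terms $x_tx_t^\top$. By (6), this preserves (5).

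**Condition 3.** Adding independent $\mathcal N(0,D)$ noise to $(\mu',\theta')$ gives the posterior law. By Jensen's inequality and the tower rule, with expectations restricted to no earlier abort,
$$\mathbb E\|\mu'\|_\infty\le\sqrt{2\tau\log(2K)},\qquad\mathbb E\|\theta'\|^2\le d\tau .$$
Given $(\mathcal F_p,\theta')$, each $\langle\theta',q_i\rangle$ is centered and $\|\theta'\|/\sqrt{d'}$-sub-Gaussian. Thus $\mathbb E\|\xi\|_\infty\le4\sqrt{\tau\log(2K)}$ under the same restriction.

Since $\Delta^2/\tau\ge\sqrt K/320$, Markov's inequality bounds the probability of $\|\xi\|_\infty>\Delta/8$ by $CK^{-1/4}\sqrt{\log K}$. In all phases, $\rho$ and the norms $\|q_i\|$, $i\in S$, lie in $[0.9,1.1]$ and $|W|\le0.1$, except with probability $CKPe^{-cd}$. These probabilities sum to less than $0.1$. □

*Proof of Theorem 3.* Put $B=100\sqrt{Kd^{4/3}+d^2}$ and $b=B/\sqrt n\le1$.

If $d\le K^{3/4}$, use Lemma 6. Divide the contexts by $2P$ and set $\theta^*=2P\theta$. Then $\|\theta^*\|^2=KP^4/(8n)\le b^2$, and $\mathbb E\|\mu\|_\infty\le\sqrt{2\tau\log(2K)}\le b/100$.

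If $d>K^{3/4}$, use Lemma 7. Halve the contexts and set $\theta^*=2\theta$. Then $\mathbb E[\|\mu\|^2+\|\theta^*\|^2]=(Kd+4d^2)/n\le b^2/100$.

In both cases the contexts lie in the unit ball and $KPn\ge c\mathcal R^2$. Moreover, with probability at least $0.9$,
$$\|\mu\|_\infty\le b,\qquad\|\theta^*\|\le b. \tag{7}$$
The phases cover at least $n/2$ rounds. By Lemma 5, in each of them the probability that (7) holds and the regret is at least $\Delta/4$ is at least $1/2$. Some instance satisfying (7) therefore has $\mathbb E[R_n]\ge n\Delta/16\ge c\mathcal R$. □

## D PROOF OF COROLLARY 4

As in Appendix C, assume that $K$ is large, and in particular $K\ge8$. Let $c_0$ be the constant of Theorem 3. Put $\epsilon=c_1/(KB)$ for a sufficiently small universal constant $c_1$.

**Fixing the moments.** Let $\kappa_0=\epsilon/(1-2\epsilon)$ and $s_0=3\kappa_0$. Independently for each arm and round, draw
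$$(s,\kappa)=\begin{cases}(s_0,\kappa_0)&\text{with probability }1-2\epsilon,\\(-1,-2-s_0)&\text{with probability }\epsilon,\\(-2,1+s_0)&\text{with probability }\epsilon.\end{cases}$$
Call the arm *regular* in the first case. Direct calculation gives $\mathbb Es=\mathbb E\kappa=\mathbb E[s\kappa]=0$ and $\mathbb E\kappa^2\le C\epsilon$.

Given a context $\alpha$ in the unit ball, let $\nu=0$ for a regular arm. Otherwise let $\nu$ be $\sqrt{\mathbb E\kappa^2/(2\epsilon)}\,(I-\alpha\alpha^\top)^{1/2}$ applied to a fresh uniform sign vector. With $\Gamma=C\sqrt d$, the new context $\alpha'=(s,\kappa\alpha+\nu)/\Gamma$ lies in the unit ball of $\mathbb R^{d+1}$. For every $\alpha$, it is centered with covariance
$$\Sigma_c=\Gamma^{-2}\,\mathrm{diag}(\mathbb Es^2,\ \mathbb E\kappa^2\,I_d).$$

**The simulation.** A policy $\pi'$ in dimension $d+1$ defines a policy $\pi$ in dimension $d$ as follows. It converts the contexts and pulls the arm chosen by $\pi'$. On a regular pull, it reports the reward plus $s_0/(2\Gamma)$. On an irregular pull, it reports a fresh sample from $\mathcal N(s/(2\Gamma),1)$. By Appendix C, some instance satisfying (7) and some process force $\pi$ to have expected regret at least $c_0\mathcal R$.

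**The new instance.** Keep $\mu$ and use the parameter $(1/2,\Gamma\theta^*/\kappa_0)$. Run the old process and convert its contexts. On a regular pull, pass it the reward minus $s_0/(2\Gamma)$. On an irregular pull, pass it an independently simulated reward from the old instance.

A regular arm has its old mean plus $s_0/(2\Gamma)$. An irregular arm has mean within $b'=2\Gamma b/\epsilon$ of $s/(2\Gamma)$. For polynomially large $n$ we have $b'\le1/(8\Gamma)$, so the new parameter is feasible. Call a pull *wasteful* if it is irregular while some arm is regular. Each wasteful pull has regret at least $1/(4\Gamma)$.

**Comparison.** Stop at wasteful pull number $m'=\lceil16\Gamma B\sqrt n\rceil$. Let $Z=4B\sqrt n$ if this happens. Otherwise let $Z$ be the old instance's regret summed over rounds in which all arms are regular. The old regret is at most $4b$ per round, so $0\le Z\le4B\sqrt n$.

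In the new instance, $R_n\ge Z$. In the simulation,
$$\mathbb EZ\ge c_0\mathcal R-8\epsilon Knb\ge c_0\mathcal R/2.$$
The two stopped experiments differ only in the means reported on irregular pulls. Their KL divergence is therefore at most $b'^2(m'+n(2\epsilon)^K)/2$. By Pinsker's inequality, the two expectations of $Z$ differ by at most
$$2\sqrt n\,\Big(B^2b'^2m'+16\Gamma^2B^4(2\epsilon)^{K-2}\Big)^{1/2}.$$
The first term in parentheses is at most $\mathrm{poly}(K,d)/\sqrt n$. The second is at most $Cc_1^6$, since $K\ge8$ and $\Gamma\le CB$. For small $c_1$ and polynomially large $n$, the difference is at most $c_0\sqrt n/4$. Hence $\mathbb E[R_n]\ge c_0\mathcal R/4$ in the new instance.

Finally, fix the old process's random seed and the simulated noises at values that preserve this inequality. The unconverted contexts are then functions of the past. Given the past, the converted contexts are independent across arms, centered, and have covariance $\Sigma_c$. □

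## E TECHNICAL INEQUALITIES

**Lemma 8.** *Let $\eta_t$ be conditionally centered and $1$-sub-Gaussian, and let $x_t$ be predictable. Each of the following holds with probability at least $1-e^{-\Lambda}$.*

*(a) If $\sum x_t^2\le v$ almost surely, then $\sum x_t\eta_t\le\sqrt{2v\Lambda}$.*

*(b) $\sum(-2x_t\eta_t-x_t^2/2)\le4\Lambda$.*

*Proof.* Apply Markov's inequality to the supermartingale $\exp\sum(\lambda x_t\eta_t-\lambda^2x_t^2/2)$, with $\lambda=\sqrt{2\Lambda/v}$ and $\lambda=-1/2$, respectively. □

**Lemma 9** (Abbasi-Yadkori et al., 2011, Lemma 11)**.** *If $\|z_t\|\le2$ and $V_t=4I_d+\sum_{s<t}z_sz_s^\top$, then $\sum_{t\le n}\|z_t\|^2_{V_t^{-1}}\le2d\log(1+n/d)$.*

**Lemma 10** (Exp4-IX, after Neu, 2015)**.** *In Algorithm 2, with probability at least $1-\delta/4$, the recommendations $i_t$ of every script satisfy $\sum_t(c_{A_t,t}-c_{i_t,t})\le5\sqrt{KnH}$.*

*Proof.* The claim is trivial if $KH>n$, so assume $KH\le n$. The inequality $x/(1+x)\le\log(1+x)$ gives
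$$e^{\gamma\hat c_{i,t}}\le1+\gamma c_{i,t}\mathbb 1\{A_t=i\}/p_{i,t},$$
with $0/0=0$. Thus $\exp(\gamma\sum_t(\hat c_{i_t,t}-c_{i_t,t}))$ is a supermartingale whenever $i_t$ is determined before $A_t$ is drawn. By a union bound, with probability at least $1-\delta/4$, we have $\sum_t(\hat c_{i_t,t}-c_{i_t,t})\le H/\gamma$ for all $N$ scripts and all $K$ constant sequences.

The standard inequality for exponential weights with nonnegative losses is
$$\sum_{t,i}p_{i,t}\hat c_{i,t}-\sum_t\hat c_{i_t,t}\le\frac{\log N}\gamma+\frac\gamma2\sum_{t,i}p_{i,t}\hat c_{i,t}^2 .$$
We also have $\sum_ip_{i,t}\hat c_{i,t}=c_{A_t,t}-\gamma\sum_i\hat c_{i,t}$ and $p_{i,t}\hat c_{i,t}^2\le\hat c_{i,t}$. Therefore
$$\sum_t(c_{A_t,t}-c_{i_t,t})\le\frac{2H}\gamma+\frac{3\gamma K}2\Big(n+\frac H\gamma\Big)\le5\sqrt{KnH}.\qquad\square$$
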